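\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Hh}{H_{\mathrm h}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Entanglement Lasts Until Decoupling]{Entanglement Lasts Until Decoupling:\\ Optimal Second-Order Rates for Haar-Random Disentangling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alice applies a Haar-random unitary to her share of a finite-dimensional state and discards a subsystem. We ask how much she can keep if the remainder need only be close to separable from the environment, instead of decoupled from it. For independent copies of any entangled state, we show that the weaker goal saves nothing up to second order: at every fixed average trace-distance error in $(0,1)$, the first- and second-order rates are those of decoupling. The proof rests on a one-shot converse against all states of bounded Schmidt number.

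As an application, we determine the average entanglement per copy that remains. Using the recent strong converse for entanglement cost, we show that the entanglement of formation jumps at the decoupling rate, from zero to the smaller of the entanglement cost and the rate of the remainder. The relative entropy of entanglement is continuous there. We also compute it when the partial trace is replaced by any memoryless channel. It is the minimum of the regularized relative entropy of entanglement of the state, that of the Choi state, and the positive part of the sum of their coherent informations.
\end{abstract}
\maketitle

\section{Introduction}

A random unitary followed by the loss of a subsystem destroys correlations. This fact underlies state merging \cite{HOW} and models of black hole evaporation \cite{HP}, and decoupling theorems \cite{DBWR,SGC} say how much must be lost before all correlations are gone. Entanglement is only one part of the correlations in a mixed state, and it can be a very small part. This paper asks how much must be lost before the entanglement is gone.

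Let Alice and Eve share a state $\rho_{AE}$, where $A=A_1C$. Alice applies a Haar-random unitary $U$ on $A$ and discards $A_1$, which leaves
\[
\rho^U_{CE}:=\Tr_{A_1}\big[U\rho_{AE}U^\dagger\big].
\]
Decoupling requires $\rho^U_{CE}$ to be close to $\frac{\one_C}{|C|}\otimes\rho_E$. We only require it to be close to the set $\mathsf S_k$ of states with Schmidt number at most $k$. The main case is the set $\mathsf S_1$ of separable states. Define the \emph{average disentangling error} and the \emph{maximal remainder dimension} by
\begin{align*}
\Delta_k(A|E)_\rho&:=\E_U\min_{\sigma\in\mathsf S_k}\tfrac12\big\|\rho^U_{CE}-\sigma\big\|_1,\\
\ell^\varepsilon_k(A|E)_\rho&:=\max\big\{|C|:\ |C|\text{ divides }|A|,\ \Delta_k(A|E)_\rho\le\varepsilon\big\}.
\end{align*}
The state $\sigma$ may depend on $U$.

Shen, Gao, and Cheng \cite{SGC} found the second-order rate of decoupling. Its first-order term is
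\[
r_0:=\tfrac12\big(\log|A|+H(A|E)_\rho\big).
\]
If $\rho_{AE}$ is separable, Alice can meet our requirement without discarding anything. One might therefore expect a disentangling rate that moves gradually from $\log|A|$ to $r_0$ as the state becomes more entangled. Our main result is that there is no intermediate regime. For every entangled $\rho_{AE}$ and every $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:second}
\log\ell_1^\varepsilon(A^n|E^n)_{\rho^{\otimes n}}=nr_0+\tfrac12\sqrt{nV(A|E)_\rho}\,\Phi^{-1}(\varepsilon)+O(\log n).
\end{equation}
Here $V(A|E)_\rho$ is the conditional information variance and $\Phi$ is the standard normal distribution function. The implied constant depends on $\rho$ and $\varepsilon$.

The right-hand side of \eqref{eq:second} is the expansion for decoupling, and it contains no entanglement measure. For example, a two-qubit isotropic state of fidelity $1/2$ is separable. At any larger fidelity, Alice must asymptotically discard more than $10\%$ of her qubits. The result applies equally to bound entangled states.

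As an application, we compute how much entanglement is left when Alice keeps a remainder $C_n$ of $A^n$ with $\frac1n\log|C_n|\to r$. For every $\rho_{AE}$ and $r>r_0$, the entanglement of formation and the relative entropy of entanglement satisfy
\begin{align*}
\tfrac1n\E_U E_F(\rho^U_{C_nE^n})&\to\min\{E_C(\rho),\,r\},\\
\tfrac1n\E_U E_R(\rho^U_{C_nE^n})&\to\min\{E_R^\infty(\rho),\,r,\,2(r-r_0)\}.
\end{align*}
Here $E_C$ is the entanglement cost and $E_R^\infty$ is the regularization of $E_R$. Both limits vanish for $r<r_0$. If the partial trace is replaced by $n$ uses of any channel with Choi state $\omega_{A'C}$, the second limit takes the symmetric form
\[
\min\Big\{E_R^\infty(\rho),\ E_R^\infty(\omega),\ \big(-H(A|E)_\rho-H(A'|C)_\omega\big)_+\Big\}.
\]

We next compare these statements with earlier work. Section~\ref{sec:notation} collects definitions and known tools. Section~\ref{sec:main} gives the one-shot theorem and its asymptotic consequences, and Sections~\ref{sec:ach} and~\ref{sec:conv} prove its two halves. Section~\ref{sec:app} treats the entanglement of the remainder, and Section~\ref{sec:concl} concludes.

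\subsection{Comparison with existing results}

The lower bound in \eqref{eq:second} follows from the achievability bound of \cite{SGC}, so the new part is the upper bound. The converse in \cite{SGC} separates $\rho^U_{CE}$ from one product state. The sharper decoupling bounds obtained since \cite{RT,BCY} also concern the distance to a product state. Here one test has to reject every separable state, however weak the initial entanglement.

The cost of erasing entanglement was introduced by Groisman, Popescu, and Winter \cite{GPW}. With a catalyst and unitaries adapted to the state, it is governed by $E_R^\infty(\rho)$, as shown by Berta and Majenz \cite{BM} and by Anshu, Hsieh, and Jain \cite{AHJ}. That cost tends to zero as $\rho$ approaches the separable set. By \eqref{eq:second}, the cost for the Haar-random protocol is discontinuous there.

The closest results concern marginals of a Haar-random \emph{pure} state. Hayden, Leung, and Winter \cite{HLW} showed that such a marginal can have nearly maximal entanglement of formation and small mutual information. Aubrun, Szarek, and Ye \cite{ASY} located the threshold for exact separability. Mori and Yoshida \cite{MY} recently determined its relative entropy of entanglement up to an additive constant, which is finer than our $o(n)$ precision. In these works the answer depends only on dimensions. Our input is an arbitrary mixed state, and the difficulty is to carry its particular entanglement through the random map. Negativity has been computed for more structured equilibrated states \cite{VKSL}. It cannot give \eqref{eq:second}, because the remainder has a positive partial transpose whenever $\rho$ does. We know of no earlier determination of the disentangling rate for general mixed inputs, even at first order.

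\section{Notation and Information-Theoretic Quantities}\label{sec:notation}

All systems are finite-dimensional and logarithms are natural. We write $x_+=\max\{x,0\}$. The letter $K$ denotes a universal constant that may change from line to line. The Schatten norms are $\|\cdot\|_p$, and $\|\cdot\|$ is the operator or vector norm. A \emph{test} is an operator $0\le T\le\one$. For $T$ on $AE$ we put $T_E=\Tr_AT$. The projector onto the positive part of $X-Y$ is $\{X>Y\}$, and $\{X\le Y\}$ is its complement. The fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ satisfies the Fuchs--van de Graaf inequalities $1-F\le\frac12\|\rho-\sigma\|_1\le\sqrt{1-F^2}$.

We write $H$ for the von Neumann entropy, $D$ for the relative entropy, and $H(A|E)=H(AE)-H(E)$. The conditional information variance and the conditional hypothesis-testing entropy are
\begin{align*}
V(A|E)_\rho&:=\Tr\big[\rho_{AE}(\log\rho_{AE}-\log(\one_A\otimes\rho_E))^2\big]-H(A|E)_\rho^2,\\
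\Hh^{\varepsilon}(A|E)_\rho&:=\log\min\big\{\Tr[T(\one_A\otimes\rho_E)]:\ T\text{ a test},\ \Tr[T\rho_{AE}]\ge1-\varepsilon\big\}.
\end{align*}

The set $\mathsf S_k$ is the convex hull of the pure states of Schmidt rank at most $k$. It is preserved by local channels. When $E$ is present, the cut is between $E$ and the rest unless stated otherwise. For $M\ge0$ and a state $\rho$, put
\[
h_k(M):=\max_{\sigma\in\mathsf S_k}\Tr[M\sigma],\qquad F_k(\rho):=\max_{\sigma\in\mathsf S_k}F(\rho,\sigma).
\]
The relative entropy of entanglement is $E_R(\rho)=\min_{\sigma\in\mathsf S_1}D(\rho\|\sigma)$. The entanglement of formation $E_F$ is the convex roof of the entropy of entanglement. Their regularizations are $E_R^\infty(\rho)=\lim_n\frac1nE_R(\rho^{\otimes n})$ and the entanglement cost $E_C(\rho)=\lim_n\frac1nE_F(\rho^{\otimes n})$ \cite{HHT}.

Let $\mathcal P$ be the pinching by the spectral projectors of $\rho_E$, and let $\nu$ be their number. Then $X\le\nu\mathcal P(X)$ for $X\ge0$, and $\nu\le(n+1)^{|E|}$ for $n$ copies. We also use the standard inequality
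\begin{equation}\label{eq:marg}
X_{AE}\le|A|\,\one_A\otimes X_E\qquad(X\ge0),
\end{equation}
and the gentle measurement lemma: for tests $T$ and $B$,
\begin{equation}\label{eq:gentle}
\Tr\big[B^{1/2}TB^{1/2}\rho\big]\ge\Tr[T\rho]-2\sqrt{1-\Tr[B\rho]}.
\end{equation}
For $\theta>0$, the function $\varphi_\theta(x):=x/(x+\theta)$ is operator monotone on $[0,\infty)$, and
\begin{equation}\label{eq:phi}
\varphi_\theta(x)\le\min\{1,x/\theta\}\quad(x\ge0),\qquad\varphi_\theta(x)\ge x-\theta\quad(0\le x\le1).
\end{equation}
Finally, we put $L:=\log(3|A||E|)$.

\begin{lemm}[Asymptotic expansions \cite{TH,Li,CTT}]\label{lem:exp}
For $\varepsilon\in(0,1)$ and $\delta=O(n^{-1/2})$,
\[
\Hh^{1-\varepsilon\pm\delta}(A^n|E^n)_{\rho^{\otimes n}}=nH(A|E)_\rho+\sqrt{nV(A|E)_\rho}\,\Phi^{-1}(\varepsilon)+O(\log n).
\]
Call a positive sequence $(a_n)$ moderate if $a_n\to0$ and $na_n^2\to\infty$, and put $\varepsilon_n=e^{-na_n^2}$. Then $\frac1n\Hh^{1-\varepsilon_n}$ and $\frac1n\Hh^{\varepsilon_n}$ of $\rho^{\otimes n}$ equal $H(A|E)_\rho\mp\sqrt{2V(A|E)_\rho}\,a_n+o(a_n)$, respectively.
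\end{lemm}

The next fact is known. It comes from the local-measurement arguments for the faithfulness of $E_R^\infty$ \cite{Piani,BP}, and we include a short proof.

\begin{lemm}[Amplifying a witness]\label{lem:witness}
If $\rho_{AE}$ is entangled, there is $\gamma>0$ with $F_1(\rho^{\otimes n})\le2e^{-\gamma n}$ for all $n$. In particular, $E_R^\infty(\rho)>0$.
\end{lemm}
\begin{proof}
Choose a Hermitian $W$ with $\Tr[W\rho]=2$ and $\Tr[W\sigma]\le0$ on $\mathsf S_1$. Write $W=\sum_{x,y}w_{xy}M_x\otimes N_y$ with informationally complete local measurements $(M_x)$ and $(N_y)$. Measure every copy, and accept if $\sum_iw_{x_iy_i}\ge n$. For a separable input on $A^nE^n$, each copy is separable conditionally on the earlier outcomes, so each term has conditional mean at most $0$. By the Azuma--Hoeffding inequality, both error probabilities are at most $e^{-2\gamma n}$ for some $\gamma>0$ that depends only on $(w_{xy})$. Monotonicity of the fidelity gives the first claim, and $D\ge-2\log F$ gives the second.
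\end{proof}

The next two results are not needed for \eqref{eq:second}.

\begin{lemm}[Strong converse for entanglement cost {\cite[Corollary S4.4]{SC1}, \cite[Theorem 8]{SC2}}; see also \cite{SC3}]\label{lem:sc}
If $0\le R<E_C(\rho)$, there is $\gamma>0$ such that $F_k(\rho^{\otimes n})\le e^{-\gamma n}$ for all large $n$ and all $k\le e^{nR}$.
\end{lemm}
These preprints state the result for states prepared by LOCC from a maximally entangled state of rank $k$. Every state in $\mathsf S_k$ can be prepared in this way, by teleportation.

\begin{lemm}[Generalized quantum Stein's lemma \cite{HY,Lami}]\label{lem:stein}
For every bipartite state $\rho$ and $\alpha\in(0,1)$, there are tests $S_n$ with $\Tr[S_n\rho^{\otimes n}]\ge1-\alpha$ and $h_1(S_n)\le e^{-nE_R^\infty(\rho)+o(n)}$.
\end{lemm}

A \emph{Gaussian matrix} has independent standard complex Gaussian entries, with $\E|g_{ij}|^2=1$. Lipschitz constants refer to $\|\cdot\|_2$.

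\begin{lemm}[Gaussian tools]\label{lem:gauss}
Let $g$ be a Gaussian matrix.
\begin{enumerate}
\item[(i)] \textup{(Concentration \cite{AS})} If $f$ is $\kappa$-Lipschitz, then $\Pr[f(g)>\E f(g)+\kappa u]\le e^{-u^2}$ for $u\ge0$. For $m$ such functions, $\E\max_if_i\le\max_i\E f_i+K\kappa\sqrt{\log m}$.
\item[(ii)] \textup{(Sudakov's inequality \cite{AS})} A bounded set $\mathcal K$ of matrices with $\E\sup_{s\in\mathcal K}\mathrm{Re}\Tr[g^\dagger s]\le w$ has an $\epsilon$-net $\mathcal N$ in $\|\cdot\|_2$ with $\log|\mathcal N|\le Kw^2/\epsilon^2$.
\item[(iii)] \textup{(Noncommutative Khintchine inequality \cite[Theorem 4.1.1]{Tropp})} If the $d_1\times d_2$ matrix $Z$ is a complex-linear function of $g$, then
$\E\|Z\|\le K\sqrt{\log(d_1+d_2)}\,\big(\|\E ZZ^\dagger\|+\|\E Z^\dagger Z\|\big)^{1/2}$.
\item[(iv)] \textup{(Haar--Gaussian comparison \cite{MP})} If $g$ is $d\times d$ and $U$ is a Haar-random $d\times d$ unitary, then $\E N(\sqrt d\,U)^p\le2^{p/2}\,\E N(g)^p$ for every seminorm $N$ and $p\ge1$.
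\end{enumerate}
\end{lemm}
For the constant in (iv), write $g=U|g|$ with independent factors. Then $\E|g|=\mu\sqrt d\,\one$, and H\"older's inequality with $\E\Tr|g|^2=d^2$ and $\E\Tr|g|^4=2d^3$ gives $\mu\ge2^{-1/2}$. Now apply Jensen's inequality conditionally on $U$.

We use (iii) in only one form. Let $T$ be a test on $AE$, let $p,q\le|A|$, and let $g^x$ be independent $q\times p$ Gaussian matrices indexed by a basis of $A$. The matrix
\[
Z_{q,p}(T):=\sum_xg^x\otimes\big((\langle x|\otimes\one_E)T^{1/2}\big)
\]
has $\E ZZ^\dagger=p\,\one\otimes T_E$ and $\E Z^\dagger Z=q\,\one\otimes T$. Hence
\begin{equation}\label{eq:nck}
\E\|Z_{q,p}(T)\|\le K\sqrt{L\,(p\|T_E\|+q)}.
\end{equation}

\section{Haar-Random Disentangling}\label{sec:main}

The one-shot theorem says that, if the input has small fidelity with $\mathsf S_k$, the remainder dimension is controlled by the same entropy as in decoupling.

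\begin{theo}\label{thm:main}
There is a universal constant $K_0\ge1$ with the following property. Let $\rho_{AE}$ be a state with $A=A_1C$. Let $k\ge1$ be an integer, $0<\varepsilon<1$, and $0<\delta<\min\{\varepsilon,\frac{1-\varepsilon}8\}$.
\begin{enumerate}
\item[(a)] We have $\Delta_k(A|E)_\rho\le\varepsilon$ whenever
\[
\log|C|\le\tfrac12\big(\log|A|+\Hh^{1-\varepsilon+\delta}(A|E)_\rho\big)-\log\frac{\sqrt\nu}{\delta}.
\]
\item[(b)] Suppose that $F_k(\rho_{AE})\le\delta^4/(K_0\nu L^2)$. If $\Delta_k(A|E)_\rho\le\varepsilon$, then
\begin{equation}\label{eq:conv}
\log|C|\le\max\Big\{\tfrac12\big(\log|A|+\Hh^{1-\varepsilon-8\delta}(A|E)_\rho\big),\ \log k\Big\}+\log\frac{K_0L^2}{\delta^2}.
\end{equation}
\end{enumerate}
\end{theo}

The term $\log k$ is needed, because $\Delta_k=0$ when $|C|\le k$. For $n$ copies and $\delta=n^{-1/2}$, the hypothesis in (b) asks only for a polynomially small fidelity. This is why the amount of entanglement drops out of the expansion.

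\begin{prop}[Second-order asymptotics]\label{prop:second}
Let $\rho_{AE}$ be entangled and $\varepsilon\in(0,1)$. Suppose that either $k_n=1$ for all $n$, or $\limsup_n\frac1n\log k_n<\min\{r_0,E_C(\rho)\}$. Then
\[
\log\ell^\varepsilon_{k_n}(A^n|E^n)_{\rho^{\otimes n}}=nr_0+\tfrac12\sqrt{nV(A|E)_\rho}\,\Phi^{-1}(\varepsilon)+O(\log n).
\]
\end{prop}
\begin{proof}
Apply Theorem~\ref{thm:main} to $\rho^{\otimes n}$ with $\delta=n^{-1/2}$, and use Lemma~\ref{lem:exp}. Both $\nu$ and $L$ are polynomially bounded in $n$.

For the lower bound, let $|C|$ be the largest power of $|A|$ allowed by (a), or $1$ if there is none. This loses $O(1)$ in the logarithm, and $|C|\le|A|^n$ because $\Hh\le n\log|A|$.

For the upper bound, the hypothesis of (b) holds for large $n$, by Lemma~\ref{lem:witness} in the first case and by Lemma~\ref{lem:sc} in the second. By \eqref{eq:marg}, the first entry of the maximum in \eqref{eq:conv} is at least $\frac12\log\varepsilon$. So for $k_n=1$ the maximum exceeds that entry by $O(1)$. In the second case, the first entry is $nr_0+o(n)$ and eventually exceeds $\log k_n$.
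\end{proof}

The threshold $\min\{r_0,E_C(\rho)\}$ cannot be raised. If $k_n$ grows at a rate above $E_C(\rho)$, nothing needs to be discarded for large $n$. If it grows at a rate above $r_0$, any remainder with $|C|\le k_n$ is admissible.

\begin{prop}[Moderate deviations]
Let $\rho_{AE}$ be entangled, let $(a_n)$ be moderate, and put $\varepsilon_n=e^{-na_n^2}$. Then
\begin{align*}
\tfrac1n\log\ell_1^{\varepsilon_n}(A^n|E^n)_{\rho^{\otimes n}}&=r_0-\sqrt{V(A|E)_\rho/2}\;a_n+o(a_n),\\
\tfrac1n\log\ell_1^{1-\varepsilon_n}(A^n|E^n)_{\rho^{\otimes n}}&=r_0+\sqrt{V(A|E)_\rho/2}\;a_n+o(a_n).
\end{align*}
\end{prop}
\begin{proof}
Repeat the previous proof with $\delta=\varepsilon_n/16$. Since $\delta=e^{-o(n)}$, Lemma~\ref{lem:witness} still gives the hypothesis of (b). The additive terms are $O(na_n^2+\log n)=o(na_n)$. Multiplying $\varepsilon_n$ by a constant changes $a_n$ by a factor $1+o(1)$.
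\end{proof}

\section{Proof of Achievability Bound}\label{sec:ach}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The decoupled state is separable, so it suffices to bound the decoupling error. By \cite[Eq.~(4.1) and Remark~4.1]{SGC}, for all $\lambda>0$ outside a countable set,
\[
\E_U\tfrac12\Big\|\rho^U_{CE}-\frac{\one_C}{|C|}\otimes\rho_E\Big\|_1\le\Tr[Q_\lambda\rho_{AE}]+\sqrt{\frac{\lambda\nu|C|^2}{|A|}},\qquad Q_\lambda:=\{\mathcal P(\rho_{AE})>\lambda\one_A\otimes\rho_E\}.
\]
Put $b=\exp\Hh^{1-\varepsilon+\delta}(A|E)_\rho$. If $\lambda>1/b$, then $\Tr[Q_\lambda(\one_A\otimes\rho_E)]\le1/\lambda<b$. The definition of $\Hh$ then gives $\Tr[Q_\lambda\rho_{AE}]<\varepsilon-\delta$. Letting $\lambda$ decrease to $1/b$, we obtain
\[
\Delta_k(A|E)_\rho\le\varepsilon-\delta+\sqrt{\nu|C|^2/(b|A|)}.
\]
The condition in (a) says that the last term is at most $\delta$.
\end{proof}

\section{Proof of Converse Bound}\label{sec:conv}

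We first build a test $T$ on $AE$ that rejects $\mathsf S_k$ and has a small partial trace. We then push it through the protocol by setting
\begin{equation}\label{eq:M}
M:=|A_1|\Tr_{A_1}\big[UTU^\dagger\big].
\end{equation}
The test on the remainder is the quotient $\varphi_\theta(M)$. A quotient test also appears in the converse of \cite{SGC}, where it is built from the output state. The proof uses Lemmas~\ref{lem:merge} and~\ref{lem:push}, which follow it.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Assume that \eqref{eq:conv} fails. We show that $\Delta_k(A|E)_\rho>\varepsilon$. By the minimax theorem and the Fuchs--van de Graaf inequality, some test $S$ satisfies
\[
\Tr[S\rho]-h_k(S)=\min_{\sigma\in\mathsf S_k}\tfrac12\|\rho-\sigma\|_1\ge1-F_k(\rho).
\]
Thus $\Tr[S\rho]\ge1-\delta^2$ and $h_k(S)\le F_k(\rho)$. Let $T^0$ be an optimal test for $b:=\exp\Hh^{1-\varepsilon-8\delta}(A|E)_\rho$. Lemma~\ref{lem:merge} gives a test $T$ with
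\[
\Tr[T\rho]\ge\varepsilon+3\delta,\qquad h_k(T)\le\frac{\delta^2}{K_0L^2},\qquad\|T_E\|\le\frac b{\delta^2}.
\]
Since \eqref{eq:conv} fails,
\[
\frac k{|C|}<\frac{\delta^2}{K_0L^2},\qquad\frac{|A_1|\,\|T_E\|}{|C|}\le\frac{|A|\,b}{|C|^2\delta^2}<\frac{\delta^2}{K_0L^2}.
\]
In particular $k\le|C|$. Lemma~\ref{lem:push} now gives $\E_U\sqrt{h_k(M)}\le K\delta\sqrt{3/K_0}$. We fix $K_0$ large enough that this is at most $\delta$.

Fix $U$ and let $\Pi=\varphi_\theta(M)$. By \eqref{eq:marg} applied to $A_1$, we have $UTU^\dagger\le\one_{A_1}\otimes M$. Operator monotonicity and \eqref{eq:phi} give
\[
\one_{A_1}\otimes\Pi\ge UTU^\dagger-\theta\one,\qquad\Pi\le M/\theta.
\]
So for every $\sigma\in\mathsf S_k$,
\[
\tfrac12\|\rho^U_{CE}-\sigma\|_1\ge\Tr\big[\Pi(\rho^U_{CE}-\sigma)\big]\ge\Tr[T\rho]-\theta-h_k(M)/\theta.
\]
Choose $\theta=\sqrt{h_k(M)}$, which is positive because $T\ne0$. Averaging over $U$ yields $\Delta_k(A|E)_\rho\ge\varepsilon+3\delta-2\delta>\varepsilon$.
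\end{proof}

Two noncommuting tests cannot in general be intersected. The next lemma succeeds because the pinching $\mathcal P$ is a local operation.

\begin{lemm}[Merging two tests]\label{lem:merge}
Let $0<\delta<1$, and let $S$ and $T^0$ be tests on $AE$ with $\Tr[S\rho]\ge1-\delta^2$ and $b:=\Tr[T^0(\one_A\otimes\rho_E)]>0$. There is a test $T$ such that, for all $k$,
\[
\Tr[T\rho]\ge\Tr[T^0\rho]-5\delta,\qquad h_k(T)\le\nu h_k(S)/\delta^2,\qquad\|T_E\|\le b/\delta^2.
\]
\end{lemm}
\begin{proof}
The test $B:=\varphi_{\delta^2}(\nu\mathcal P(S))$ commutes with $\one_A\otimes\rho_E$. The pinching inequality, operator monotonicity, and \eqref{eq:phi} give $B\ge S-\delta^2\one$, so $\Tr[B\rho]\ge1-2\delta^2$. Since $\mathcal P$ is a self-adjoint local channel, \eqref{eq:phi} also gives $h_k(B)\le\nu h_k(S)/\delta^2$.

Put $T^1:=B^{1/2}T^0B^{1/2}\le B$. By commutativity, $B^{1/2}(\one_A\otimes\rho_E)B^{1/2}\le\one_A\otimes\rho_E$, and hence $\Tr[T^1_E\rho_E]\le b$. By Markov's inequality, the projector $Q:=\{T^1_E\le b\delta^{-2}\one_E\}$ on $E$ has $\Tr[Q\rho_E]\ge1-\delta^2$.

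Let $T:=QT^1Q$. Then $\|T_E\|\le b/\delta^2$. Since $Q$ increases neither the norm nor the Schmidt rank of a vector, $h_k(T)\le h_k(T^1)\le h_k(B)$. Two applications of \eqref{eq:gentle} give $\Tr[T\rho]\ge\Tr[T^0\rho]-(2+2\sqrt2)\delta$.
\end{proof}

\begin{lemm}[Witnesses survive a random partial trace]\label{lem:push}
Let $T$ be a test on $AE$, let $M$ be given by \eqref{eq:M}, and let $1\le k\le|C|$. Then
\[
\E_U\sqrt{h_k(M)}\le KL\left(h_k(T)+\frac{|A_1|\,\|T_E\|+k}{|C|}\right)^{1/2}.
\]
\end{lemm}
Arguments by nets and concentration are standard for random subspaces \cite{HLW,AS}. Here a net on Eve's side would be too large, since $|E|$ may far exceed $|C|$. We use a net only on $C$, and absorb the optimization over $E$ into an operator norm.

\begin{proof}
Write $a=|A_1|$, $c=|C|$, and $d=ac$. For a $d\times d$ matrix $X$, define $G_X:\mathbb C^a\otimes A\to C$ and $J_X$ by
\[
G_X(|i\rangle\otimes|x\rangle):=c^{-1/2}(\langle i|_{A_1}\otimes\one_C)X|x\rangle,\qquad J_X:=(G_X\otimes\one_E)(\one_a\otimes T^{1/2}).
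\]
The entries of $\sqrt c\,G_X$ are those of $X$, rearranged, and $J_XJ_X^\dagger=c^{-1}\Tr_{A_1}[XTX^\dagger]$. Let $N(X)$ be the maximum of $\|J_X^\dagger z\|$ over unit vectors $z\in CE$ of Schmidt rank at most $k$. Then $N$ is a seminorm and $N(\sqrt d\,U)=\sqrt{h_k(M)}$. By Lemma~\ref{lem:gauss}(iv), it suffices to bound $\E N(g)$ for a Gaussian matrix $g$.

\emph{Reduction to flat vectors.} Let $z=\sum_{i\le k}s_i\,\psi_i\otimes\phi_i$ be a Schmidt decomposition with decreasing $s_i$, and put $s_{k+1}=0$. Then $z$ is a combination of the vectors $j^{-1/2}\sum_{i\le j}\psi_i\otimes\phi_i$ with nonnegative coefficients $(s_j-s_{j+1})\sqrt j$. By Cauchy--Schwarz, these coefficients sum to
\[
\sum_{j\le k}s_j\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{1+\log k}\le\sqrt L.
\]
Let $\Omega_j=j^{-1/2}\sum_{i\le j}|ii\rangle$. For $\Psi:\mathbb C^j\to C$, define
\[
f_\Psi(X):=\max\big\{\|J_X^\dagger(\Psi\otimes Y)\Omega_j\|:\ Y:\mathbb C^j\to E,\ \|Y\|\le1\big\}.
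\]
This is a seminorm in $\Psi$ and in $X$. By the volume bound, the ball $\{\|\Psi\|\le1\}$ contains a $\frac12$-net $\mathcal N_j$ in operator norm with at most $5^{2jc}$ elements. Therefore
\begin{equation}\label{eq:net}
N(g)\le2\sqrt L\,\max_{j\le k}\max_{\Psi\in\mathcal N_j}f_\Psi(g).
\end{equation}

\emph{Mean.} Fix $\Psi\in\mathcal N_j$ and an isometry $W:\mathbb C^j\to C$ whose range contains that of $\Psi$. Since $\|(\one\otimes Y)\Omega_j\|\le1$, we have $f_\Psi(g)\le\|(W^\dagger\otimes\one_E)J_g\|$. The matrix $\sqrt c\,W^\dagger G_g$ is Gaussian, so $\sqrt c\,(W^\dagger\otimes\one_E)J_g$ is distributed as $Z_{j,a}(T)$. By \eqref{eq:nck},
\[
\E f_\Psi(g)\le\zeta:=K\sqrt{L(a\|T_E\|+k)/c}.
\]

\emph{Fluctuations.} The vector $(G_X^\dagger\Psi\otimes Y)\Omega_j$ has Schmidt rank at most $k$ and norm at most $\|X\|_2/\sqrt{jc}$. Also $h_k(\one_a\otimes T)\le h_k(T)$, because tracing out $\mathbb C^a$ is a local channel. Hence
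\[
f_\Psi(X)\le\sqrt{h_k(T)/(jc)}\;\|X\|_2,
\]
which bounds the Lipschitz constant of the seminorm $f_\Psi$. The factor $jc$ pays for the net. Indeed, for $u\ge3$, Lemma~\ref{lem:gauss}(i) gives
\[
\Pr\Big[\max_{j\le k}\max_{\Psi\in\mathcal N_j}f_\Psi(g)>\zeta+u\sqrt{h_k(T)}\Big]\le\sum_{j\ge1}5^{2jc}e^{-u^2jc}\le2e^{-u^2/2}.
\]
So the expected maximum is at most $\zeta+K\sqrt{h_k(T)}$. Inserting this into \eqref{eq:net} proves the lemma.
\end{proof}

\section{Application: Entanglement of the Remainder}\label{sec:app}

In this section $U$ is Haar-random on $A^n$, and $\rho_n^U:=\mathcal T_n(U\rho_{AE}^{\otimes n}U^\dagger)$ for a channel $\mathcal T_n:A^n\to C_n$.

\begin{theo}[Partial trace]\label{thm:page}
Let $\rho_{AE}$ be any state, and let $\mathcal T_n$ be partial traces with $\frac1n\log|C_n|\to r$. Then
\begin{align}
\lim_n\tfrac1n\E_UE_F(\rho_n^U)&=\begin{cases}0,&r<r_0,\\ \min\{E_C(\rho),r\},&r>r_0,\end{cases}\label{eq:EF}\\
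\lim_n\tfrac1n\E_UE_R(\rho_n^U)&=\min\big\{E_R^\infty(\rho),\ r,\ 2(r-r_0)_+\big\}.\label{eq:ER}
\end{align}
\end{theo}

\begin{theo}[Memoryless channels]\label{thm:channel}
Let $\rho_{AE}$ be any state, and let $\mathcal T_n=\mathcal T^{\otimes n}$ for a channel $\mathcal T:A\to C$ with normalized Choi state $\omega_{A'C}$. Put $I:=-H(A|E)_\rho-H(A'|C)_\omega$. Then
\[
\lim_n\tfrac1n\E_UE_R(\rho_n^U)=\min\big\{E_R^\infty(\rho),\ E_R^\infty(\omega),\ I_+\big\}.
\]
Moreover, if $\rho$ and $\omega$ are entangled and $I>0$, the average trace distance from $\rho_n^U$ to $\mathsf S_1$ tends to $1$.
\end{theo}

For $I<0$, the average distance to a product state tends to $0$ \cite{DBWR}. So the disentangling and decoupling thresholds coincide for every entangled state and every channel that is not entanglement breaking.

\begin{remark}
The decoupling rates of \cite{SGC} hold for any unitary $2$-design, but Theorem~\ref{thm:page} does not. Let $\rho$ be an EPR pair together with a qubit $|0\rangle$ on Alice's side, so that $r_0=\frac12\log2$. For $r_0<r<\log2$, the limits \eqref{eq:EF} and \eqref{eq:ER} are $r$ and $2(r-r_0)$. Now let $U$ be a uniformly random Clifford unitary. Then $\rho_n^U$ is a marginal of a tripartite stabilizer state, so it is locally equivalent to EPR pairs tensored with a separable state \cite{BFG}. Hence $E_F$ and $E_R$ are at most half of the mutual information. The estimate \eqref{eq:MI} below depends only on the first two moments of $U$, so both rates are at most $r-r_0$.
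\end{remark}

\begin{proof}[Proof of \eqref{eq:EF}]
For $r<r_0$, Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:exp} give $\Delta_1\to0$. The claim follows from the asymptotic continuity of $E_F$ \cite{Nielsen}.

Let $r>r_0$. The upper bound holds because $E_F(\rho_n^U)\le\min\{E_F(\rho^{\otimes n}),\log|C_n|\}$. For the lower bound we may assume $E_C(\rho)>0$. Take $0<R<\min\{E_C(\rho),r\}$ and $k_n=\lfloor e^{nR}\rfloor$. For fixed $\varepsilon$ and $\delta$, Lemma~\ref{lem:sc} gives the hypothesis of Theorem~\ref{thm:main}(b) for large $n$. The right-hand side of \eqref{eq:conv} is $n\max\{r_0,R\}+o(n)$, which is eventually smaller than $\log|C_n|$. As $\varepsilon<1$ is arbitrary, $\Delta_{k_n}\to1$. The Fuchs--van de Graaf inequality then gives $\E_UF_{k_n}(\rho_n^U)\to0$.

It remains to show that $E_F\ge(1-F_k)\log k$, since we can then let $R$ increase to $\min\{E_C(\rho),r\}$. A pure state with decreasing Schmidt probabilities $\lambda_i\le1/i$ has entropy of entanglement at least
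\[
\sum_{i>k}\lambda_i\log k=(1-F_k^2)\log k\ge(1-F_k)\log k.
\]
The inequality extends to mixed states because $F_k$ is concave.
\end{proof}

We prove \eqref{eq:ER} and Theorem~\ref{thm:channel} together. For a square matrix $X$, write $|X\rangle:=\sum_{x,y}X_{xy}|x\rangle_A|y\rangle_{A'}$. Lemma~\ref{lem:swap}, stated after the proof, takes the place of Lemma~\ref{lem:push}.

\begin{proof}[Proof of \eqref{eq:ER} and Theorem~\ref{thm:channel}]
In the memoryless case put $e_0=E_R^\infty(\omega)$. For partial traces put $e_0=r$ and $I=2(r-r_0)$. In both cases the claimed limit is $e_*:=\min\{E_R^\infty(\rho),e_0,I_+\}$.

Let $\omega_n$ be the Choi state of $\mathcal T_n$, and put $\tau=\rho^{\otimes n}\otimes\omega_n$ and $X=|A|^{n/2}U^\dagger$. We drop $n$ from the system labels of operators. A direct computation gives
\begin{equation}\label{eq:choi}
\rho_n^U=\langle X|\tau|X\rangle,\qquad\E_U|X\rangle\langle X|=\one_{AA'}.
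\end{equation}

\emph{Lower bound.} Assume $e_*>0$, and fix $0<\delta<\min\{e_*,1/13\}$. Apply Lemma~\ref{lem:merge} to $\rho^{\otimes n}$, with $S$ from Lemma~\ref{lem:stein} and with $T^0$ optimal for $\Hh^\delta$. By Lemma~\ref{lem:exp}, the resulting test $T$ satisfies
\[
\Tr[T\rho^{\otimes n}]\ge1-6\delta,\qquad h_1(T)\le e^{-nE_R^\infty(\rho)+o(n)},\qquad\|T_E\|\le e^{nH(A|E)_\rho+o(n)}.
\]
In the memoryless case, construct $T'$ from $\omega^{\otimes n}$ in the same way. For partial traces, let $T'$ be the support projector of $\omega_n$. It has $h_1(T')=1/|C_n|$ and $\|T'_C\|=|A|^n/|C_n|^2$. In both cases,
\[
\Tr[T'\omega_n]\ge1-6\delta,\qquad h_1(T')\le e^{-ne_0+o(n)},\qquad\|T_E\|\,\|T'_C\|\le e^{-nI+o(n)}.
\]
Put $B=T\otimes T'$, $J=\langle X|B^{1/2}$, and $\Pi=\varphi_\delta(JJ^\dagger)$. Lemma~\ref{lem:swap}, \eqref{eq:phi}, and Markov's inequality show that
\begin{equation}\label{eq:sound}
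h_1(\Pi)\le e^{-n(e_*-\delta)}\quad\text{with probability }1-o(1).
\end{equation}

Next we show that $\Pi$ accepts $\rho_n^U$. The block row $R=(\one,\ \delta^{-1/2}J)$ satisfies $(RR^\dagger)^{-1}=\one-\Pi$, so $R^\dagger(\one-\Pi)R\le\one$. Evaluating this on the vector $(x-Jy,\sqrt\delta\,y)$ gives
\[
\langle x|\one-\Pi|x\rangle\le\|x-Jy\|^2+\delta\|y\|^2
\]
for all $x$ and $y$, also in the presence of a reference system. Let $\xi$ purify $\tau$, and take $x=\langle X|\xi$ and $y=B^{1/2}\xi$. By \eqref{eq:choi},
\begin{equation}\label{eq:complete}
\E_U\Tr[(\one-\Pi)\rho_n^U]\le\|(\one-B)\xi\|^2+\delta\le1-\Tr[B\tau]+\delta\le13\delta.
\end{equation}
Data processing under the measurement $\{\Pi,\one-\Pi\}$ gives
\[
E_R(\rho_n^U)\ge-\Tr[\Pi\rho_n^U]\log h_1(\Pi)-\log2.
\]
Hence $\liminf_n\frac1n\E_UE_R(\rho_n^U)\ge(1-13\delta)(e_*-\delta)$, and we let $\delta\to0$.

The estimates \eqref{eq:sound} and \eqref{eq:complete} also show that the average distance to $\mathsf S_1$ tends to $1$ whenever $e_*>0$. By Lemma~\ref{lem:witness}, this covers the last assertion of Theorem~\ref{thm:channel}.

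\emph{Upper bound.} Monotonicity gives $E_R(\rho_n^U)\le E_R(\rho^{\otimes n})$. By \eqref{eq:choi}, the ensemble $(\rho_n^U)$ also arises from $\tau$ by a measurement on $AA'$ whose outcome $U$ is Haar distributed. This measurement is local for the cut $C:A'AE$, and $E_R$ does not increase on average under local measurements \cite{VP}. So $\E_UE_R(\rho_n^U)\le E_R(\omega_n)\le ne_0+o(n)$.

Since $E_R$ is at most the mutual information, it remains to prove
\begin{equation}\label{eq:MI}
\E_U\big[H(C)+H(E)-H(CE)\big]_{\rho_n^U}\le nI_++o(n).
\end{equation}
This is a standard purity computation, as in \cite{HOW}. Let $P$ and $P'$ be typical projectors of $\tau$ and $\tau_{CE}$, and put $\tilde\tau=P'P\tau PP'$. For partial traces, note that $\omega_n$ and its marginal have flat spectra. Typicality gives
\[
\|\tau-\tilde\tau\|_1\to0,\qquad\Tr\tilde\tau^2\le e^{-H(\tau)+o(n)},\qquad\Tr\tilde\tau_{CE}^2\le e^{-H(\tau_{CE})+o(n)}.
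\]
Let $\tilde\rho=\langle X|\tilde\tau|X\rangle$. By \eqref{eq:choi}, $\E_U\|\rho_n^U-\tilde\rho\|_1\le\|\tau-\tilde\tau\|_1$. The quantity $(\Tr\tilde\rho^2)^{1/4}=\|\tilde\tau^{1/2}|X\rangle\|_4$ is a seminorm in $X$. So Lemma~\ref{lem:gauss}(iv) and Wick's formula give
\[
\E_U\Tr\tilde\rho^2\le4\big(\Tr\tilde\tau^2+\Tr\tilde\tau_{CE}^2\big).
\]
Now apply Markov's inequality, the bound $H(\sigma)\ge-\log\Tr\sigma^2$ for $\sigma=\tilde\rho/\Tr\tilde\rho$, and Fannes' inequality. They yield
\[
\E_UH(\rho_n^U)\ge\min\{H(\tau),H(\tau_{CE})\}-o(n).
\]
By concavity, $\E_U[H(C)+H(E)]_{\rho_n^U}\le H(\tau_{CE})$. Since $H(\tau_{CE})-H(\tau)=nI+o(n)$, \eqref{eq:MI} follows.
\end{proof}

\begin{lemm}[Witnesses survive random entanglement swapping]\label{lem:swap}
Let $T$ and $T'$ be tests on $AE$ and $A'C$, where $|A|=|A'|=d$. Let $X=\sqrt d\,U$ with $U$ Haar-random, and put $\Lambda=\log(3d|C||E|)$. Then
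\[
\E_U\sqrt{h_1\big(\langle X|T\otimes T'|X\rangle\big)}\le K\Lambda^4\,\Theta,\qquad\Theta:=\big(h_1(T)+h_1(T')+\|T_E\|\,\|T'_C\|\big)^{1/2}.
\]
\end{lemm}
Now a net on either $C$ or $E$ may be too large. We use chaining, as is usual for suprema of Gaussian chaoses \cite{Latala,KMR}, together with an induction on the rank.

\begin{proof}
We may assume $T,T'\ne0$. Write $t=\|T_E\|$, $t'=\|T'_C\|$, $\eta=h_1(T)$, and $\eta'=h_1(T')$. Let $\alpha$ range over the $d\times d$ matrices $\langle\phi|T|\phi\rangle$, and $\beta$ over the transposes of $\langle\psi|T'|\psi\rangle$, for unit vectors $\phi\in E$ and $\psi\in C$. The square root in the statement equals $\sup_{\alpha,\beta}\|\alpha^{1/2}X\beta^{1/2}\|_2$. By Lemma~\ref{lem:gauss}(iv), we may replace $X$ by a Gaussian matrix $g$.

Let $\Gamma_p$ be a $d\times p$ Gaussian matrix, with $p\le d$. Then $\sup_\alpha\|\alpha^{1/2}\Gamma_p\|_2$ is distributed as $\|Z_{1,p}(T)\|$. The definitions and \eqref{eq:nck} give
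\begin{equation}\label{eq:family}
\Tr\alpha\le t,\qquad\|\alpha\|\le\eta,\qquad\E\sup_\alpha\|\alpha^{1/2}\Gamma_p\|_2\le K\sqrt{\Lambda(pt+1)}.
\end{equation}
The same bounds hold for $\beta$, with $t'$ and $\eta'$.

\emph{Dyadic decomposition.} Let $q\le d$ be a power of two. Let $\alpha_q$ be $\alpha$ with its $q-1$ largest eigenvalues set to zero, so that $\|\alpha_q\|\le\lambda:=\min\{\eta,t/q\}$. For matrices $s$ with $d$ rows, put
\[
N(s):=\sup_\alpha\|\alpha_q^{1/2}gs\|_2,\qquad\mathcal K_p:=\big\{\beta^{1/2}Y:\ \beta\text{ as above},\ Y\in\mathbb C^{d\times p},\ \|Y\|\le1\big\}.
\]
The function $N$ is subadditive, and $N(sY)\le N(s)\|Y\|$.

Expand $\|\alpha^{1/2}g\beta^{1/2}\|_2^2$ in eigenbases of $\alpha$ and $\beta$, indexed by $i$ and $j$ in decreasing order of the eigenvalues. The terms with $i\ge j$ and $q\le j<2q$ sum to at most $\sup_{\mathcal K_q}N^2$. The terms with $i<j$ are treated in the same way, after exchanging the two families and replacing $g$ by $g^\dagger$. There are at most $K\Lambda$ values of $q$, so it suffices to show that $\E\sup_{\mathcal K_q}N\le K\Lambda^3\Theta$. With $\mathcal K_{1/2}:=\{0\}$, this follows by summation from
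\begin{equation}\label{eq:rec}
\E\sup_{\mathcal K_p}N\le\E\sup_{\mathcal K_{p/2}}N+K\Lambda^2\Theta\qquad(p=1,2,4,\dots,q).
\end{equation}

\emph{Chaining.} Fix $p$ and let $\mu:=\min\{\eta',t'/p\}$. Every $s\in\mathcal K_p$ has $\|s\|_2\le\sqrt{p\mu}$. By Cauchy--Schwarz and \eqref{eq:family} for $\beta$,
\[
\E\sup_{s\in\mathcal K_p}\mathrm{Re}\Tr[\Gamma_p^\dagger s]\le K\sqrt{p\Lambda(pt'+1)}.
\]
Lemma~\ref{lem:gauss}(ii) gives nets $\mathcal N_m$ of $\mathcal K_p$ at resolution $2^{-m}\sqrt{p\mu}$, with $\mathcal N_0=\{0\}$ and
\[
\log|\mathcal N_m|\le K4^m\Lambda(pt'+1)/\mu.
\]
Put $m_0=\lceil\log_2(2d)\rceil\le K\Lambda$. For $s\in\mathcal K_p$, let $s_m$ be a nearest point of $\mathcal N_m$. Then $\|s_m-s_{m-1}\|_2\le3\cdot2^{-m}\sqrt{p\mu}$.

Fix a singular value decomposition of each possible difference. Write $s_m-s_{m-1}=u_m+v_m$, where $u_m$ carries the $\lfloor p/(2m_0)\rfloor$ largest singular values. Then
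\[
\|v_m\|\le\sqrt{2m_0/p}\;\|s_m-s_{m-1}\|_2\le K2^{-m}\sqrt{\Lambda\mu}.
\]
As $s$ varies, $v_m$ ranges over a deterministic set of at most $|\mathcal N_m||\mathcal N_{m-1}|$ matrices. Let $Q$ be the projector onto the span of the ranges of $u_1^\dagger,\dots,u_{m_0}^\dagger$. Its rank is at most $p/2$, and $u_m(\one-Q)=0$. Therefore
\[
s=sQ+(s-s_{m_0})(\one-Q)+\sum_{m=1}^{m_0}v_m(\one-Q),
\]
and so
\begin{equation}\label{eq:three}
N(s)\le N(sQ)+N(s-s_{m_0})+\sum_{m=1}^{m_0}N(v_m).
\end{equation}

\emph{The three terms.} The first term vanishes if $p=1$. Otherwise $Q=RR^\dagger$ for a $p\times\frac p2$ partial isometry $R$. Then $sR\in\mathcal K_{p/2}$ and $N(sQ)\le N(sR)\le\sup_{\mathcal K_{p/2}}N$.

The second term is at most $\sqrt t\,\|g\|_2\,2^{-m_0}\sqrt{t'}$, uniformly in $s$. Since $\E\|g\|_2\le d$, this bound has mean at most $\Theta$.

For the third term, fix a $d\times p$ matrix $v$ and a $d\times p$ isometry $W$ whose range contains that of $v$. Then $N(v)\le\|v\|N(W)$, and $gW$ is distributed as $\Gamma_p$. So \eqref{eq:family} gives $\E N(v)\le K\|v\|\sqrt{\Lambda(pt+1)}$. As a function of $g$, $N(v)$ is $\sqrt\lambda\,\|v\|$-Lipschitz. By Lemma~\ref{lem:gauss}(i),
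\begin{align*}
\E\max_{v_m}N(v_m)&\le K2^{-m}\sqrt{\Lambda\mu}\,\Big(\sqrt{\Lambda(pt+1)}+2^m\sqrt{\lambda\Lambda(pt'+1)/\mu}\Big)\\
&\le K\Lambda\Big(\sqrt{\mu(pt+1)}+\sqrt{\lambda(pt'+1)}\Big).
\end{align*}
We have $\mu(pt+1)\le tt'+\eta'$. Since $p\le q$, we also have $\lambda(pt'+1)\le tt'+\eta$. Each of the $m_0$ levels thus contributes at most $K\Lambda\Theta$. Taking the supremum over $s$ and then the expectation in \eqref{eq:three} proves \eqref{eq:rec}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For independent copies of any entangled state, a Haar-random unitary and a partial trace remove entanglement at the same first- and second-order rates at which they remove all correlations. The reason is that an entanglement test with a small partial trace remains an entanglement test after the random map. The same mechanism gives the first-order entanglement of formation of the remainder away from the threshold, and its relative entropy of entanglement after any memoryless channel.

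Two questions remain open. First, Theorem~\ref{thm:page} fails for the Clifford group, but we do not know whether \eqref{eq:second} holds for it or for another efficiently implementable ensemble. Second, Lemma~\ref{lem:swap} covers only Schmidt number one. A version for $h_k$ would show that the entanglement of formation per copy after a memoryless channel is $\min\{E_C(\rho),E_C(\omega)\}$ whenever $I>0$.

\end{document}
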